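# Pre-Shape Calculus: A Short Proof of the Structure Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structure theorem of Luft and Schulz splits the derivative of a functional on embeddings into a normal and a tangential distribution. We prove it from one observation: the difference quotient depends only on the trace of the direction on the shape. No fiber bundles, horizontal curves or quotients of function spaces are used. The original proof relies at one point on an unstated chain rule. We make this rule explicit, and show separately that it can be dropped for all Baire measurable functionals. We also shorten the derivation of the parameterization tracking derivative.

## 1 Introduction

A functional that measures mesh quality depends on how a shape is parameterized, so its derivative can detect tangential motion. Luft and Schulz [4] developed pre-shape calculus for such functionals. Their main result, the structure theorem [4, Theorem 1], separates the derivative into a shape part and a parameterization part. It underlies the mesh regularization methods of [5].

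We give a direct proof. The two parts are obtained by multiplying a distribution by two explicit smooth matrices. Shape and pre-shape derivatives agree because their difference quotients are equal. The tangential part of an invariant functional is handled by a flow on the model manifold.

One point about hypotheses needs care. In [4] the derivative is defined along straight lines, but the proof of part (iii) evaluates it along other curves with the same initial velocity. With the derivative understood in this way, we prove every assertion of the theorem. With the straight-line definition alone, only the vanishing of the tangential part is affected, and Proposition 1 proves it for every Baire measurable functional, including every continuous or Borel one. We do not settle that assertion for non-measurable functionals without a chain rule. The argument of [4] does not cover them either.

**Literature Review.** The model for the theorem is the Hadamard–Zolésio structure theorem [1, Ch. 9, Theorem 3.6]. Lamboley and Pierre [3, Section 2] summarize its standard proof: an ambient tangential flow preserves the shape, so the derivative factors through a quotient space, which is then identified with a space of functions on the shape. Sturm [9] treats submanifolds using Nagumo-type invariance and quotient spaces. The chain rule causes no difficulty in these two papers, since [3] assumes Fréchet differentiability and [9] defines derivatives by flows.

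The use of a tangential flow is classical, and we take the extension of the normal from [9, Corollary 4.2]. Our simplification lies in what is left out. We need neither an invariance theorem for ambient flows nor the quotient construction. Compared with [4], we also omit the principal bundle and its splitting, the auxiliary differentiability result [4, Proposition 1], and the choice of horizontal curves with its case distinction.

Proposition 1 adapts the category argument of Piccard and Pettis (see [6]). Shkarin [8] and Zajíček [10] used category methods to improve Gâteaux differentiability at most points of a Banach space. We need a conclusion at a prescribed point, and have not found Proposition 1 in the literature.

## 2 Structure Theory for Pre-Shape Derivatives

**Pre-Shape Spaces.** Let $M$ be a compact, connected, orientable smooth $n$-manifold without boundary. The embeddings form an open subset $\operatorname{Emb}$ of the Fréchet space $X=C^\infty(M,\mathbb R^{n+1})$. Write
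$$\pi:\operatorname{Emb}\to B_e^n=\operatorname{Emb}/\operatorname{Diff}(M)$$
for the projection, which we use only as a map of sets. Two embeddings differ by a diffeomorphism exactly when they have the same image, so we identify $\pi(\varphi)$ with $\varphi(M)$.

Fix $\varphi\in\operatorname{Emb}$, put $\Gamma=\varphi(M)$, and let $\nu$ be the outer unit normal of $\Gamma$. Directions belong to the Fréchet space $\mathcal V=C^\infty(\mathbb R^{n+1},\mathbb R^{n+1})$.

Let $r$ be the projection of a tubular neighborhood onto $\Gamma$. Choose a smooth cutoff $\chi$ with compact support in this neighborhood and $\chi=1$ on $\Gamma$. Then
$$E\alpha=\chi\cdot(\alpha\circ r)$$
extends smooth scalar or vector functions on $\Gamma$ to compactly supported smooth functions on $\mathbb R^{n+1}$. The operator $E$ is linear and continuous.

**Pre-Shape Calculus.** The following notions are those of [4].

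**Definition 1 (Pre-Shape and Shape Derivatives).** A functional $\mathfrak J:\operatorname{Emb}\to\mathbb R$ is *pre-shape differentiable at $\varphi$* if
$$
\mathfrak D\mathfrak J(\varphi)[V]=\lim_{t\downarrow0}\frac{\mathfrak J(\varphi_t)-\mathfrak J(\varphi)}{t},
\qquad \varphi_t=\varphi+t\,V\circ\varphi,
\tag{1}
$$
exists for all $V\in\mathcal V$ and is linear and bounded (equivalently, continuous) in $V$.

It has *shape functionality* if $\mathfrak J(\psi\circ\rho)=\mathfrak J(\psi)$ for all $\psi\in\operatorname{Emb}$ and $\rho\in\operatorname{Diff}(M)$. Equivalently, $\mathfrak J=\mathcal J\circ\pi$ for some $\mathcal J:B_e^n\to\mathbb R$. The *shape derivative* of $\mathcal J$ is
$$
\mathcal D\mathcal J(\Gamma)[V]=\lim_{t\downarrow0}\frac{\mathcal J(\Gamma_t)-\mathcal J(\Gamma)}{t},
\qquad \Gamma_t=(\operatorname{id}+tV)(\Gamma).
\tag{2}
$$

The proofs of Proposition 1 and Theorem 1(iii) in [4] treat the next property as part of differentiability.

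**Definition 2 (Chain Rule).** The derivative (1) *obeys the chain rule* if
$$
\lim_{t\downarrow0}\frac{\mathfrak J(\psi_t)-\mathfrak J(\varphi)}{t}=\mathfrak D\mathfrak J(\varphi)[V]
\tag{C}
$$
for every smooth curve $\psi_t$ of embeddings with $\psi_0=\varphi$ and $\partial_t\psi_t|_{t=0}=V\circ\varphi$.

**Theorem 1 (Structure Theorem of Luft and Schulz).** *Let $\mathfrak J$ be pre-shape differentiable at $\varphi$, and write $L=\mathfrak D\mathfrak J(\varphi)$.*

*(i) If $V|_\Gamma=0$, then $L[V]=0$. In particular, $L[V]\ne0$ implies $\Gamma\cap\operatorname{supp}V\ne\varnothing$.*

*(ii) There are continuous linear functionals $g^{\mathcal N},g^{\mathcal T}$ on $\mathcal V$, which are tempered distributions with supports in $\operatorname{supp}L\subseteq\Gamma$, such that*
$$
L[V]=\langle g^{\mathcal N},V\rangle+\langle g^{\mathcal T},V\rangle\qquad\forall V\in\mathcal V.
\tag{3}
$$
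*For each $V$ there are compactly supported fields $V^{\mathcal N},V^{\mathcal T}\in\mathcal V$, whose traces are the normal and tangential components of $V|_\Gamma$, with*
$$
\langle g^{\mathcal N},V\rangle=\langle g^{\mathcal N},V^{\mathcal N}\rangle=L[V^{\mathcal N}],
\qquad
\langle g^{\mathcal T},V\rangle=\langle g^{\mathcal T},V^{\mathcal T}\rangle=L[V^{\mathcal T}].
\tag{4}
$$

*(iii) If $\mathfrak J=\mathcal J\circ\pi$ has shape functionality, then $\mathcal D\mathcal J(\Gamma)$ exists and equals $L$. With the chain rule (C), moreover, $g^{\mathcal T}=0$, and $g^{\mathcal N}$ is the Hadamard–Zolésio distribution: there is a continuous linear functional $\gamma$ on $C^\infty(\Gamma)$ with*
$$
\mathcal D\mathcal J(\Gamma)[V]=\langle g^{\mathcal N},V\rangle=\gamma(V|_\Gamma\cdot\nu)\qquad\forall V\in\mathcal V.
\tag{5}
$$

*Proof.* The quotient in (1) contains $V$ only through $V\circ\varphi$. Hence
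$$
V|_\Gamma=W|_\Gamma\quad\Longrightarrow\quad L[V]=L[W].
\tag{6}
$$
Taking $W=0$ gives (i).

For (ii), put $N=E\nu$ and define
$$
V^{\mathcal N}=(V\cdot N)N,\qquad V^{\mathcal T}=|N|^2V-(V\cdot N)N,
$$
$$
\langle g^{\mathcal N},V\rangle=L[V^{\mathcal N}],\qquad \langle g^{\mathcal T},V\rangle=L[V^{\mathcal T}].
$$
Both fields arise from $V$ by multiplication with a smooth, compactly supported matrix. This operation is continuous on $\mathcal V$ and does not enlarge supports. So both functionals are continuous and supported in $\operatorname{supp}L$, which lies in $\Gamma$ by (i). They are tempered because the Schwartz space embeds continuously in $\mathcal V$. On $\Gamma$ the two matrices are the complementary projections $\nu\nu^T$ and $I-\nu\nu^T$. Thus (6) gives (3) and (4).

For (iii), we have $\varphi_t(M)=\Gamma_t$. The quotients in (1) and (2) are therefore equal, and $\mathcal D\mathcal J(\Gamma)=L$.

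Since $V^{\mathcal T}$ is tangent to $\Gamma$, there is a smooth vector field $\xi$ on $M$ with $d\varphi(\xi)=V^{\mathcal T}\circ\varphi$. Its flow $\rho_t\in\operatorname{Diff}(M)$ satisfies
$$
\partial_t(\varphi\circ\rho_t)|_{t=0}=V^{\mathcal T}\circ\varphi.
\tag{7}
$$
The function $t\mapsto\mathfrak J(\varphi\circ\rho_t)$ is constant, so (C) gives $L[V^{\mathcal T}]=0$. Hence $g^{\mathcal T}=0$.

Finally, $\gamma(\alpha)=L[E(\alpha\nu)]$ is linear and continuous, and (5) follows from (3) and (6). ∎

**Remark 1 (Supports as Sets of Directions).** In [4, (19), (21), (22)] supports are written as sets of vector fields. As explained there after the theorem, these inclusions specify which directions can affect each functional. Part (i) and (4) state this precisely. For example, every value of $g^{\mathcal N}$ is attained at a compactly supported field with normal trace, where it agrees with $L$. By (4) and (i), fields with tangential trace have no effect on $g^{\mathcal N}$.

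The proof of the structure theorem is complete. The next example and proposition address a further question: what happens when (C) is not granted?

**Example 1: Failure of the Chain Rule.** Choose $\theta\in C_c^\infty(\mathbb R)$ with support in $(1/2,2)$ and $\theta(1)=1$. Set
$$
F(x,y)=\begin{cases}x\,\theta(ye^{1/x}),&x>0,\\0,&x\le0.\end{cases}
$$
This function is continuous, and it is smooth away from the origin. Let $b(\psi)\in\mathbb R^2$ consist of the first two coordinates of the barycenter of the hypersurface $\psi(M)$. Then $\mathfrak J=F\circ b$ is continuous, has shape functionality, and is pre-shape differentiable wherever $b\ne0$.

Suppose $b(\varphi)=0$. The curve $b(\varphi_t)=(x(t),y(t))$ is real analytic near $0$. If $\mathfrak J(\varphi_{t_j})\ne0$ for a sequence $t_j\downarrow0$, then $0<x(t_j)\le Ct_j$ and
$$0<y(t_j)<2e^{-1/(Ct_j)},$$
which is impossible for an analytic function $y$. Thus (1) exists and is zero for every $V$.

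However, translating $\varphi$ by $(t,e^{-1/|t|},0,\dots,0)$ gives a smooth curve through $\varphi$ on which $\mathfrak J=t$ for $t>0$. So (C) does not follow from Definition 1.

The conclusion of Theorem 1 nevertheless holds for such functionals. We recall some standard facts [2, Section 8]. A set has the *Baire property* if it differs from an open set by a meager set. These sets form a $\sigma$-algebra containing the Borel sets, and functions measurable with respect to it are called *Baire measurable*. A non-meager set with the Baire property is comeager in some non-empty open set. By Baire's theorem, no non-empty open subset of $X$ is meager.

**Proposition 1 (Structure Theorem without Chain Rule).** *If $\mathfrak J$ is Baire measurable, then Theorem 1(iii) holds without (C).*

*Proof.* The rule (C) was used only to obtain $L[V^{\mathcal T}]=0$. Extend $\mathfrak J$ by zero to $X$, which preserves both invariance and measurability. For $h\in X$ and $k\ge1$ put
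$$
q_k(h)=k\big(\mathfrak J(\varphi+h/k)-\mathfrak J(\varphi)\big).
$$
By (1), these Baire measurable functions converge pointwise to the continuous linear functional $\ell(h)=L[E(h\circ\varphi^{-1})]$. Let $w=V^{\mathcal T}\circ\varphi$, and suppose that $\ell(w)=L[V^{\mathcal T}]\ne0$. Replacing $V$ by $-V$ if necessary, we may assume $\ell(w)>0$.

With the flow from (7), define affine homeomorphisms of $X$ by
$$
B_kh=h\circ\rho_{1/k}+k(\varphi\circ\rho_{1/k}-\varphi)-w.
$$
The flow is smooth and $M$ is compact, so (7) gives $B_kh\to h$ in $X$ for each $h$. Also,
$$\varphi+(B_kh+w)/k=(\varphi+h/k)\circ\rho_{1/k}.$$
Invariance therefore yields
$$
q_k(B_kh+w)=q_k(h).
\tag{8}
$$

The sets
$$
S_m=\{h\in X:\ q_k(h)<0<q_k(h+w)\text{ for all }k\ge m\}
$$
have the Baire property and cover the non-empty open set $\{h:-\ell(w)<\ell(h)<0\}$. Hence some $S_m$ is comeager in a non-empty open set $O$.

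Since $B_kh\to h$, we can choose $k\ge m$ such that the open set $O\cap B_k^{-1}O$ is non-empty. Both $S_m$ and $B_k^{-1}S_m$ are comeager in it, so they have a common point $h$. Then
$$q_k(h)<0<q_k(B_kh+w),$$
contradicting (8). ∎

**Remark 2 (The Remaining Case).** A functional covered by neither (C) nor Proposition 1 must fail to be Baire measurable. By Shelah's theorem [7], the existence of a non-measurable function on the Polish space $X$ cannot be proved in ZF with dependent choice, provided ZF is consistent. We make no claim about the vanishing of $g^{\mathcal T}$ for such functionals.

**Example 2: Parameterization Tracking.** The other theorem of [4] also has a short proof. Let $M\subset\mathbb R^{n+1}$ now be a compact oriented hypersurface, possibly with boundary. Embeddings are required to fix $\partial M$, and directions to vanish there.

Orient $\Gamma$ by $\varphi$, and let $\det D^\tau\varphi$ be the determinant of $d\varphi$ in oriented orthonormal frames. It does not depend on the frames, since changes of frame lie in $SO(n)$. For smooth functions $g^M$ on $M$ and $f_\varphi$ on $\varphi(M)$, the tracking functional is
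$$
\mathfrak J^\tau(\varphi)=\frac12\int_{\varphi(M)}(m_\varphi-f_\varphi)^2\,ds,
\qquad
m_\varphi=\frac{g^M}{\det D^\tau\varphi}\circ\varphi^{-1}.
$$

Write $T_t=\operatorname{id}+tV$. In [4], $f$ is assumed regular enough for its material derivative to exist. We take this to mean that
$$
\mathfrak D_mf[V]=\frac{d}{dt}\Big|_{t=0}f_{\varphi_t}\circ T_t
$$
exists in $L^2(\Gamma)$ and is linear and continuous in $V$.

**Theorem 2 (Derivative of the Tracking Functional; [4, Theorem 2]).** *Under these assumptions,*
$$
\mathfrak D\mathfrak J^\tau(\varphi)[V]
=-\int_\Gamma\Big(\tfrac12(m_\varphi^2-f_\varphi^2)\operatorname{div}_\Gamma V
+(m_\varphi-f_\varphi)\,\mathfrak D_mf[V]\Big)\,ds.
$$

*Proof.* We use the standard pullback to $\Gamma$ (cf. [3, Section 3.4]). In an orthonormal tangent frame $(\tau_i)$, the Jacobian $\omega_t$ of $T_t:\Gamma\to\Gamma_t$ satisfies
$$
\omega_t^2=\det\big[(\tau_i+t\,DV\tau_i)\cdot(\tau_j+t\,DV\tau_j)\big]
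=1+2t\operatorname{div}_\Gamma V+O(t^2),
$$
uniformly on $\Gamma$. Jacobians multiply under composition, so $m_{\varphi_t}\circ T_t=m_\varphi/\omega_t$. Changing variables gives
$$
\mathfrak J^\tau(\varphi_t)=\tfrac12\|u_t\|_{L^2(\Gamma)}^2,
\qquad
u_t=m_\varphi\,\omega_t^{-1/2}-(f_{\varphi_t}\circ T_t)\,\omega_t^{1/2}.
$$
The derivative at $t=0$ is $\int_\Gamma u_0\dot u_0\,ds$, where
$$
u_0=m_\varphi-f_\varphi,
\qquad
\dot u_0=-\tfrac12(m_\varphi+f_\varphi)\operatorname{div}_\Gamma V-\mathfrak D_mf[V].
$$
This is the stated formula. ∎

## 3 Conclusion and Outlook

The structure theorem follows from the trace identity (6), an extension of the normal, and a flow on $M$. The chain rule used in [4] enters only to show $g^{\mathcal T}=0$, and it is unnecessary for Baire measurable functionals. We do not know whether measurability can be removed from Proposition 1 when $\mathfrak J$ is pre-shape differentiable at every embedding.
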